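# The Memory Needed for Recursive Estimation of a Multivariate Conditional Distribution Function: A Threshold at Logarithmic Response Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many bits a one-pass estimator of a conditional cumulative distribution function (CCDF) must keep when the dimension $q$ of the response may grow. The covariate lies in a cube of fixed dimension $d$ and has a density bounded above and below. The CCDF is $\beta$-Hölder in the covariate, and the response lies in a cube and has bounded conditional marginal densities, with arbitrary dependence between its coordinates. Suppose that $q/\ln(1/\varepsilon)\to c\in[0,\infty]$, that $q=\varepsilon^{-o(1)}$, and that the sample is large enough for accuracy $\varepsilon$. We prove that the least memory giving this accuracy is $\varepsilon^{-d/\beta-\rho(c)+o(1)}$ bits, both for the Mean Weighted Integrated Squared Error ($MWISE$) and for the Kolmogorov loss. The function $\rho$ is given by a variational formula. It is concave, increases strictly from $1$ to $2$, and equals $1+c\ln(e/(\pi c))+o(c)$ near zero. Consequently, for $\beta=2$, the Nadaraya–Watson rate can be reached with $n^{1-\gamma}$ bits for some $\gamma>0$ if and only if $q=O(\ln n)$. The same function gives the exponent of the discrepancy of $m$ points with respect to orthants in dimension proportional to $\ln m$. Running time is not restricted.

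**Keywords** conditional cumulative distribution function (CCDF), recursive estimation, data streams, memory lower bound, Schatten norm, discrepancy

**AMS 2010 subject classifications** 62G05, 62G20, 62H12, 62L12, 11K38.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R^q$, revealed one at a time. We wish to estimate the CCDF
$$\pi(y|x):=\mathbb P[Y\le y\mid X=x],$$
where the inequality is coordinatewise.

Non-parametric estimators of $\pi$ were studied by Stute [25] and by Hall, Wolff and Yao [13]. Slama, Slaoui and Fathallah [24] then applied the stochastic approximation method of [22] to obtain a recursive estimator for a multivariate response. Its $MWISE$ has the Nadaraya–Watson order $n^{-4/(d+4)}$, whatever the value of $q$.

The motivation of [24] is that a data stream cannot be stored. Their recursion, however, needs one register for each point $(x,y)$ of interest. To recover the whole function with accuracy $\varepsilon=n^{-2/(d+4)}$, a natural grid has mesh $\varepsilon^{1/2}$ in $x$ and $\varepsilon$ in $y$. Such a grid has $n^{(d+2q)/(d+4)}$ points, which is at least $n$ as soon as $q\ge2$. The simulations of [24] go up to $q=10$ with $n\le500$. This raises the question of which response dimensions allow any estimator to be accurate with much less memory than the sample itself.

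For one-pass regression, memory bounds were studied by Quan and Lin [23]. Summaries of a distribution function are well understood in fixed dimension, where discrepancy bounds give size $\varepsilon^{-1}$ up to logarithms [1]. Wei and Yi [28] found the exact number of bits in the plane, and the order of the underlying discrepancy was recently settled by Wengiel [29]. When $q$ grows, the general upper bound is that of random sampling, namely $O(q\varepsilon^{-2})$ points [14]. Liberty, Mitzenmacher, Thaler and Ullman [16] showed that sampling is essentially optimal for itemset frequencies when the dimension is a power of $1/\varepsilon$. In between, Chazelle and Lvov [9], followed by Matoušek, Nikolov and Talwar [20], proved that the discrepancy of $m$ points can be a positive power of $m$ in dimension of order $\ln m$. To our knowledge, neither the exponent in this range nor the dimension at which sampling becomes optimal in exponent had been identified.

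We introduce a function $\rho$ (Definition 2) which governs all these regimes. Under the assumptions $(A_1)$–$(A_3)$ below, with $\beta=2$, $q=n^{o(1)}$ and $q/\ln n\to\kappa\in[0,\infty]$, the least memory that attains the rate $n^{-4/(d+4)}$ is
$$n^{\frac{d+2\rho(c)}{d+4}+o(1)}\ \text{ bits},\qquad c=\frac{d+4}{2}\,\kappa. \tag{1}$$
We prove that $\rho(0)=1$, that $1<\rho(c)<2$ for $0<c<\infty$, and that $\rho(c)\to2$ as $c\to\infty$. Three regimes follow.

- If $q=o(\ln n)$, a vector response has the same memory exponent as a scalar one.
- If $q\sim\kappa\ln n$ with $0<\kappa<\infty$, the exponent is strictly larger. Still, a power of $n$ can be saved, however large $\kappa$ is.
- If $q/\ln n\to\infty$, every estimator needs $n^{1-o(1)}$ bits.

We also show that $o(n)$ bits suffice when $q=o\big((\ln n)^3/(\ln\ln n)^5\big)$. We have no closed form for $\rho$, and our two bounds on $2-\rho(c)$ for large $c$ do not match. Remark 1 relates this gap to an old problem of communication complexity.

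Several ideas are borrowed. The link between singular values, the factorization norm and discrepancy comes from [9, 20], and the buffer scheme is the usual merge-and-reduce method [1]. The proof of Proposition 1 follows the recurrence of range trees [5], which also underlies the algorithms of [8] in logarithmic dimension. In Proposition 2 we first dispose of frequently violated coordinates and then use polynomial approximation. Similar strategies were used for Boolean problems in [6, 10, 17].

Section 2 describes the setting and the estimator. Section 3 studies $\rho$ and bounds the risk and the memory of the estimator. Section 4 contains the lower bound, and Section 5 deduces the optimal memory. Section 6 gives an application to discrepancy, and Section 7 concludes.

## 2. Preliminaries

**Definition 1**
A *recursive estimator with $B$ bits* consists of states $S_k\in\{0,1\}^B$ with $S_0$ fixed, updates $S_k=\Phi_k(S_{k-1},X_k,Y_k,\xi)$, and an output $\widehat\pi=\Psi(S_n,\xi)$. The maps are measurable and otherwise arbitrary, and $\xi$ is a random seed independent of the data.

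We use the criterion of [24] and the Kolmogorov risk:
$$MWISE[\widehat\pi]=\mathbb E\int(\widehat\pi-\pi)^2(y|x)\,f_X^2(x)\,dP_{X,Y}(x,y),\qquad KR[\widehat\pi]=\mathbb E\int\sup_y|\widehat\pi-\pi|^2(y|x)\,dx .$$

We adopt the following notation.

* Without arguments, $\pi$ is the number $3.14\ldots$ The letter $C$ denotes constants that may change from line to line. They never depend on $n$, $q$ or $\varepsilon$.
* $\sigma_1(M)\ge\sigma_2(M)\ge\dots$ are the singular values of a matrix $M$, and $\|M\|_{S_p}=(\sum_j\sigma_j(M)^p)^{1/p}$.
* $\gamma_2(A)$ is the least value of $\max_i|u_i|\max_j|v_j|$ over all Euclidean factorizations $A_{ij}=\langle u_i,v_j\rangle$.
* For finitely supported measures $\mu,\nu$ on $\mathbb R^q$,
$$T_{\mu,\nu}:=\Big(\nu(y)^{1/2}\,\mathbb 1_{\{z\le y\}}\,\mu(z)^{1/2}\Big)_{y,z}.$$

Identical rows or columns can be merged, adding their weights, without changing the non-zero singular values. Hence repeated points cause no difficulty.

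**Definition 2**
For $1<p\le2$, let $K_q(p)$ be the supremum of $\|T_{\mu,\nu}\|_{S_p}$ over finitely supported probability measures on $\mathbb R^q$, with $K_0(p)=1$. Set
$$\psi(p):=\sup_{q\ge1}\frac pq\ln K_q(p),\qquad \rho(c):=\inf_{1<p\le2}\{p+c\,\psi(p)\}\quad(0\le c<\infty),\qquad\rho(\infty):=2 .$$

Product measures give Kronecker products of matrices, so $K_{q+q'}\ge K_qK_{q'}$. By Fekete's lemma, the supremum defining $\psi$ is also the limit as $q\to\infty$. Point masses give $\psi\ge0$, and $\|T_{\mu,\nu}\|_{S_2}\le1$ gives $\psi(2)=0$. For $0<\varepsilon<1$ we write
$$G(q,\varepsilon):=\inf_{1<p\le2}\varepsilon^{-p}e^{q\psi(p)}=\varepsilon^{-\rho(q/\ln(1/\varepsilon))}.$$
Since $1<p\le2$, we have, for $0<\eta<1$,
$$G(q,\varepsilon/2)\le4G(q,\varepsilon),\qquad G(q,\varepsilon^{1-\eta})\le\varepsilon^{\eta}G(q,\varepsilon). \tag{2}$$

The next lemma collects the known results that we use.

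**Lemma 1**

(a) [15, 20] $\gamma_2(A)$ is the maximum of $\|(\nu_i^{1/2}A_{ij}\mu_j^{1/2})\|_{S_1}$ over probability vectors $\mu,\nu$.

(b) [2] The entrywise product satisfies $\|A\circ M\|_{S_p}\le\gamma_2(A)\|M\|_{S_p}$ for $p\ge1$.

(c) [4, 20] If $A$ has $R$ rows, there is a vector of signs $\chi$ with $\|A\chi\|_\infty\le C\gamma_2(A)\sqrt{\ln(2R)}$.

(d) [18] If $A$ is an $m\times m$ matrix, some non-empty set of its columns forms a matrix $A'$ with $\|A'\chi\|_\infty\ge\frac12|\det A|^{1/m}$ for all sign vectors $\chi$.

(e) [21] If the rows of $M$ are split into two matrices $M_1,M_2$ and $p\le2$, then $\|M\|_{S_p}^p\le\|M_1\|_{S_p}^p+\|M_2\|_{S_p}^p$.

(f) [7] For integers $0\le j\le k$, there is a polynomial $P_j$ of degree at most $\min(k,C\sqrt{kj})$ with $P_j(0)=1$ and $|P_j(s)|\le e^{-j}$ for $s=1,\dots,k$. One may take $P_k(s)=\prod_{i=1}^k(1-s/i)$.

(g) [27] If $(W_k,Z_k)\in[0,1]\times\mathbb R^q$ are independent and identically distributed, then
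$$\mathbb E\sup_y\Big|\frac1N\sum_{k\le N}W_k\mathbb 1_{\{Z_k\le y\}}-\mathbb E\big[W_1\mathbb 1_{\{Z_1\le y\}}\big]\Big|^2\le\frac{Cq}N .$$

Part (f) is the symmetrized form of the small-error approximation of the OR function. Part (g) is the Vapnik–Chervonenkis bound for orthants of $\mathbb R^{q+1}$, after writing $W=\int_0^1\mathbb 1_{\{W\ge t\}}dt$.

**Assumptions:** Fix $d\ge1$, $\beta>0$ and $L_0\ge2$, and put $r_0=\lceil\beta\rceil-1$. Let $\mathcal P_q$ be the class of laws on $[0,1]^d\times[0,1]^q$ with the following properties.

$(A_1)$ $X$ has a density with $1/L_0\le f_X\le L_0$.

$(A_2)$ For every $y$, the derivatives of $x\mapsto\pi(y|x)$ up to order $r_0$ are bounded by $L_0$, and those of order $r_0$ are $(\beta-r_0)$-Hölder with constant $L_0$.

$(A_3)$ Given $X=x$, each coordinate of $Y$ has a density bounded by $L_0$.

**Discussion of the assumptions:**
The smoothness considered in [24] corresponds to $\beta=2$. Assumption $(A_3)$ serves only to round the observations to finitely many bits. It places no restriction on the dependence between the coordinates of $Y$. The laws used in our lower bound have joint densities that are infinitely differentiable in $x$.

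**The estimator:**
A *summary* with buffer size $m$ receives items $(w,z)\in[0,1]\times\mathbb R^q$ and keeps buffers numbered $\ell=0,1,\dots$ An item in buffer $\ell$ has multiplicity $2^\ell$, and new items enter buffer $0$. When a buffer holds $2m$ items, they are grouped into $m$ pairs. One item of each pair moves to the next buffer, and the other is discarded. The choice minimizes the supremum over $y$ of the change in
$$\Sigma(y):=\sum_{\text{stored items}}(\text{multiplicity})\cdot w\,\mathbb 1_{\{z\le y\}} .$$

Fix $0<\varepsilon\le1/3$ and an integer $N\ge3$, and divide $[0,1]^d$ into cubes of side $h=1/\lceil\varepsilon^{-1/\beta}\rceil$. In a cube $Q$, let $u(x)\in[0,1]^d$ be the rescaled position, and let $\phi(x)$ be the vector of monomials $u(x)^\alpha$ with $|\alpha|\le r_0$. Define
$$\Gamma=\mathbb E[\phi(X)\phi(X)^\top\mid X\in Q],\qquad a(y)=\mathbb E[\phi(X)\mathbb 1_{\{Y\le y\}}\mid X\in Q].$$
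By $(A_1)$, the eigenvalues of $\Gamma$ are at least some $\lambda=\lambda(d,\beta,L_0)>0$.

For each cube and each $|\alpha|\le2r_0$, we feed a summary with the items $(u(X_k)^\alpha,Y_k)$ of the first $N$ observations in that cube. Weights are rounded to a grid of mesh $1/\lceil1/\varepsilon\rceil$, and responses are rounded up to a grid of mesh $1/\lceil q/\varepsilon\rceil$. The functions $\Sigma/N$ give an estimate $\widehat a(y)$ of $a(y)$. Their values at $y=(1,\dots,1)$ give an estimate $\widehat\Gamma$ of $\Gamma$. For $x\in Q$, we set
$$\widehat\pi_n(y|x)=\begin{cases}\phi(x)^\top\widehat\Gamma^{-1}\widehat a(y),\ \text{truncated to }[0,1],&\text{if $Q$ received $N$ observations and }\widehat\Gamma\succeq\frac\lambda2I,\\[2pt]0&\text{otherwise.}\end{cases} \tag{3}$$

## 3. Main results

We first study $\psi$ at the two ends of its domain.

### 3.1. Behaviour of $\psi$ near $p=1$

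**Proposition 1**
For every integer $b\ge2$ and $1<p\le2$,
$$K_q(p)\le\left(\frac{2+\pi^{-1}\ln b}{1-b^{-(p-1)/p}}\right)^q. \tag{4}$$
In particular, $\psi$ is finite on $(1,2]$. Moreover, as $p\downarrow1$,
$$\psi(p)=\ln\frac1{\pi(p-1)}+o(1). \tag{5}$$

*Proof*
Let $K_q^{(R)}<\infty$ be the supremum in Definition 2 restricted to supports of size at most $R$, and take such a pair $\mu,\nu$. Choose quantiles $t_1\le\dots\le t_{b-1}$ of the first coordinate under $(\mu+\nu)/2$, so that each interval $I_j=(t_{j-1},t_j)$ has mass at most $1/b$. Here $t_0=-\infty$ and $t_b=+\infty$. Then
$$\mathbb 1_{\{z_1\le y_1\}}=\mathbb 1_{\{f(z)\le g(y)\}}+\sum_{j=1}^b\mathbb 1_{\{z_1,y_1\in I_j\}}\mathbb 1_{\{z_1\le y_1\}}, \tag{6}$$
where $f(z)=\min\{j:t_j\ge z_1\}$ and $g(y)=\max\{j:t_j\le y_1\}$.

The triangular matrix of ones of order $b+1$ is the square of the triangular Toeplitz matrix with coefficients $r_k=4^{-k}\binom{2k}k$. Since $r_k^2\le1/(\pi k)$ for $k\ge1$, its $\gamma_2$ norm is at most $\sum_{k\le b}r_k^2\le2+\pi^{-1}\ln b$. This bound is well known [11, 19]. By Lemma 1(b), the first term of (6) contributes at most $(2+\pi^{-1}\ln b)K_{q-1}(p)$ to $\|T_{\mu,\nu}\|_{S_p}$.

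The second term gives a block-diagonal matrix with $b$ blocks. In each block, the geometric mean of the two masses is at most $1/b$, so the block has norm at most $K_q^{(R)}/b$. Hence
$$K_q^{(R)}\le(2+\pi^{-1}\ln b)K_{q-1}(p)+b^{1/p-1}K_q^{(R)} .$$
Solving for $K_q^{(R)}$, letting $R\to\infty$ and inducting on $q$ proves (4).

For fixed $b$, inequality (4) gives
$$\psi(p)\le\ln\frac1{p-1}+\ln\frac{2+\pi^{-1}\ln b}{\ln b}+o(1)\qquad(p\downarrow1).$$
Letting $b\to\infty$ yields the upper bound in (5).

For the lower bound, take $q=1$ and let $\mu=\nu$ be uniform on $\{1,\dots,U\}$. The singular values of $T_{\mu,\nu}$ are
$$\Big(2U\sin\frac{(2j-1)\pi}{4U+2}\Big)^{-1}\ge\frac1{\pi j},\qquad1\le j\le U .$$
Letting $U\to\infty$, we get $e^{\psi(p)}\ge\pi^{-p}\sum_jj^{-p}\ge\pi^{-p}/(p-1)$. □

An exponential bound such as (4) also follows from Macaev's theorem on triangular truncation [12].

### 3.2. Behaviour of $\psi$ near $p=2$

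The next result is what allows a saving for every finite value of $c$.

**Proposition 2**
We have
$$\psi(2-\delta)\ge64^{-1/\delta}\quad(0<\delta<1),\qquad\psi(2-\delta)\le C\delta^3\ln^3(1/\delta)\quad(0<\delta\le1/4).$$

*Proof*
Write $p=2-\delta$.

*Lower bound.* Let $q=1$ and $a=8^{-1/\delta}\le1/8$. Take $\mu,\nu$ on $\{0,1\}$ with $\mu(1)=\nu(0)=a$. Then
$$\sigma_1^2+\sigma_2^2=1-a^2,\qquad\sigma_1\sigma_2=a(1-a),\qquad1-a\le\sigma_1\le1 .$$
Thus $a(1-a)\le\sigma_2\le a$, and
$$\sigma_1^p+\sigma_2^p\ge1-2a^2+a^{2-\delta}(1-a)^2\ge1+4a^2 .$$
Hence $\psi(p)\ge\ln(1+4a^2)\ge a^2$.

*Upper bound.* Fix two finite subsets of $\mathbb R^q$. Among probability measures carried by them, let $\mu,\nu$ maximize $\|T_{\mu,\nu}\|_{S_p}$. Call the maximum $\Theta$, assume $\Theta>0$, and write $T=T_{\mu,\nu}$. By maximality and homogeneity,
$$\text{a submatrix of $T$ with column mass $a$ and row mass $b$ has $S_p$ norm at most }\sqrt{ab}\,\Theta. \tag{7}$$

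*Step 1: the maximizer is sparse.* For each coordinate $i$, let $t_i$ be the least number with $\nu(y_i\le t_i)\ge\delta^2$. Put $b=\nu(y_i\le t_i)$ and $a=\mu(z_i>t_i)$. The matrix $T$ vanishes where $y_i\le t_i<z_i$. Split its rows according to whether $y_i\le t_i$. With $\tau=p/2$, Lemma 1(e) and (7) give
$$1\le b^\tau(1-a)^\tau+(1-b)^\tau\le b^\tau e^{-\tau a}+1-\tau b .$$
Therefore $\tau a\le\frac\delta2\ln(1/b)+\ln(1/\tau)$. Since $b\ge\delta^2$ and $\delta\le1/4$, we obtain
$$\mu(z_i>t_i)\le3\delta\ln(1/\delta),\qquad\nu(y_i<t_i)<\delta^2 .$$

Let $k=\lceil48\delta\ln(1/\delta)q\rceil$ and $V(y)=\{i:y_i<t_i\}$. Call a column $z$ good if $z_i>t_i$ for at most $k$ indices $i$. Call a row $y$ good if $|V(y)|\le16\delta^2q$. By Markov's inequality, the bad columns and the bad rows each have mass at most $1/16$. Let $T'$ be the restriction of $T$ to good rows and columns. By (7),
$$\Theta\le\|T'\|_{S_p}+\Theta/4+\Theta/4,\qquad\text{so}\qquad\Theta\le2\|T'\|_{S_p}. \tag{8}$$

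*Step 2: polynomial approximation.* For good $y$ and $z$, let $s(y,z)$ be the number of indices $i\notin V(y)$ with $z_i>y_i$. Each such index satisfies $z_i>t_i$, so $s(y,z)\le k$. With the polynomials of Lemma 1(f), define
$$M_j(y,z)=\nu(y)^{1/2}\mu(z)^{1/2}\,P_j(s(y,z))\prod_{i\in V(y)}\mathbb 1_{\{z_i\le y_i\}},\qquad0\le j\le k,$$
and $M_{-1}=0$. Then $M_k=T'$, and an entrywise comparison gives
$$\|M_j-M_{j-1}\|_{S_2}\le2e^{1-j}. \tag{9}$$

Let $D_j$ be the degree of $P_j$. Newton's formula gives $P_j(s)=\sum_{r\le D_j}c_{j,r}\binom sr$, where $c_{j,r}$ is the $r$-th forward difference at $0$. As $|P_j|\le1$ on $\{0,\dots,k\}$, we have $|c_{j,r}|\le2^r$. Also,
$$\binom{s(y,z)}r=\sum_{|S|=r,\ S\cap V(y)=\emptyset}\ \prod_{i\in S}\mathbb 1_{\{z_i>y_i\}} .$$
Thus $M_j=\sum_{V,S}c_{j,|S|}M_{V,S}$, where $V$ and $S$ are disjoint, $|V|\le16\delta^2q$ and $|S|\le D_j$. The matrix $M_{V,S}$ is carried by the good rows with $V(y)=V$ and the good columns, where its entries are
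$$\nu(y)^{1/2}\mu(z)^{1/2}\prod_{i\in V}\mathbb 1_{\{z_i\le y_i\}}\prod_{i\in S}\mathbb 1_{\{z_i>y_i\}} .$$

After reflecting the coordinates in $S$ and shifting them slightly, $M_{V,S}$ is a matrix $T_{\mu',\nu'}$ in dimension $|V|+|S|$, with masses at most one. Hence (4) gives $\|M_{V,S}\|_{S_{3/2}}\le C^{|V|+|S|}$. The number of subsets of $\{1,\dots,q\}$ of size at most $D$ is at most $\delta^{-2D}(1+\delta^2)^q$. It follows that
$$\ln\|M_j\|_{S_{3/2}}\le C\ln(1/\delta)\big(\delta^2q+\sqrt{kj}\big). \tag{10}$$

*Step 3: interpolation.* Define $\theta$ by $1/p=(1-\theta)/2+2\theta/3$, so that $\theta=3\delta/(2-\delta)\le2\delta\le1/2$. By Hölder's inequality for singular values, (9) and (10),
$$\begin{aligned}\ln\|M_j-M_{j-1}\|_{S_p}&\le C-\frac j2+C\delta\ln(1/\delta)\big(\delta^2q+\sqrt{kj}\big)\\&\le C+C\delta^3\ln(1/\delta)\,q+C\delta^2\ln^2(1/\delta)\,k .\end{aligned}$$
The second line follows by maximizing over $j$. Summing the $k+1$ differences and using (8), we find
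$$\ln K_q(p)\le C+\ln(k+1)+C\delta^3\ln^3(1/\delta)\,q .$$
Divide by $q$ and let $q\to\infty$. □

### 3.3. Properties of the exponent $\rho$

**Theorem 1**
The function $\rho$ is continuous, concave and strictly increasing on $[0,\infty)$, with $\rho(0)=1$. Furthermore, the following hold.

1. As $c\downarrow0$,
$$\rho(c)=1+c\ln\frac e{\pi c}+o(c).$$
2. There is an absolute constant $c_0>0$ such that, for $c\ge3$,
$$\frac{c_0}{c^{1/2}(\ln c)^{3/2}}\le2-\rho(c)\le\frac{\ln64}{\ln c}. \tag{11}$$

In particular, $1<\rho(c)<2$ for $0<c<\infty$, and $\rho(c)\to2$ as $c\to\infty$.

*Proof*
As an infimum of non-decreasing affine functions, $\rho$ is concave and non-decreasing. It is therefore continuous on $(0,\infty)$. Since $\psi$ is finite, $\rho(0)=1$.

Taking $p=1+c$ and using (5) gives the upper bound in part 1. As $\psi\ge0$, only values of $p$ tending to $1$ can compete with this choice. For those values (5) applies, and the minimum of $t+c\ln(1/(\pi t))$ is attained at $t=c$. This proves part 1 and continuity at $0$.

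Next,
$$2-\rho(c)=\sup_{0\le\delta<1}\{\delta-c\,\psi(2-\delta)\}.$$
If $\delta\ge\ln64/\ln c$, Proposition 2 gives $c\,\psi(2-\delta)\ge1$. This proves the upper bound in (11). For the lower bound, take $\delta=2c_0c^{-1/2}(\ln c)^{-3/2}$. If $c_0$ is small enough, Proposition 2 gives $c\,\psi(2-\delta)\le\delta/2$ for all $c\ge3$.

Finally, a concave non-decreasing function that is constant on an interval is constant from there on. This is excluded by (11). □

### 3.4. Risk and memory of $\widehat\pi_n$

The following bound holds for every input sequence.

**Proposition 3**
Let $N\ge3$ and $0<\varepsilon<1$. For a suitable buffer size, the summary of any $N$ items $(w_k,z_k)$ never stores more than $Cq(\ln N)^4G(q,\varepsilon)$ items, and
$$\sup_y\Big|\Sigma(y)-\sum_{k\le N}w_k\mathbb 1_{\{z_k\le y\}}\Big|\le\varepsilon N .$$

*Proof*
Let $A$ be the incidence matrix of $m'$ points with the orthants $\{z\le y\}$. It has at most $(m'+1)^q$ distinct rows, and its rank is at most $m'$. Lemma 1(a) and Hölder's inequality give
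$$\gamma_2(A)\le(m')^{1-1/p}e^{q\psi(p)/p}. \tag{12}$$

Consider a full buffer, so that $m'=2m$. Multiply the columns by their weights and subtract the two columns of each pair. This at most doubles $\gamma_2$. By Lemma 1(c), emptying buffer $\ell$ changes $\Sigma$ by at most $2^\ell D$, where
$$D=Cm^{1-1/p}e^{q\psi(p)/p}\sqrt{q\ln(2m+1)} .$$

Buffer $\ell$ is emptied at most $N/(2^{\ell+1}m)$ times, and at most $\log_2N$ buffers are ever emptied. If $2m>N$ there is no error. Otherwise the total error is at most
$$CN\,m^{-1/p}e^{q\psi(p)/p}\,q^{1/2}(\ln N)^{3/2}.$$
Since $p\le2$, this is at most $\varepsilon N$ for $m=\lceil C'q(\ln N)^3\varepsilon^{-p}e^{q\psi(p)}\rceil$ with $C'$ large. Choose $p$ within a factor $2$ of the infimum defining $G$. At most $2m(1+\log_2N)$ items are stored. □

**Corollary 1**
Let $0<\varepsilon\le1/3$. Every law on $\mathbb R^q$ is within Kolmogorov distance $\varepsilon$ of a law with at most $Cq\ln^4(q/\varepsilon)\,G(q,\varepsilon)$ atoms. These atoms lie in its support, and their masses are multiples of $1/N$, where $N=\lceil Cq\varepsilon^{-2}\rceil$.

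*Proof*
By Lemma 1(g), some sample of size $N$ is within $\varepsilon/2$ of the law. Apply Proposition 3 to it, with unit weights and accuracy $\varepsilon/2$, and use (2). □

By Theorem 1, this improves the bound $O(q\varepsilon^{-2})$ of [14] by a power of $\varepsilon$ whenever $q=O(\ln(1/\varepsilon))$. Here unequal masses are allowed.

**Theorem 2**
Let $(A_1)$–$(A_3)$ hold, let $0<\varepsilon\le1/3$, and suppose that $n\ge2L_0Nh^{-d}$. Take the buffer size of Proposition 3.

1. If $N=\lceil\varepsilon^{-2}\rceil$, then $MWISE[\widehat\pi_n]\le C\varepsilon^2$.
2. If $N=\lceil q\varepsilon^{-2}\rceil$, then $KR[\widehat\pi_n]\le C\varepsilon^2$.

In both cases, $\widehat\pi_n$ is a deterministic recursive estimator with at most
$$Cq^2\ln^5(q/\varepsilon)\ \varepsilon^{-d/\beta-\rho(q/\ln(1/\varepsilon))} \tag{13}$$
bits. The constants depend only on $d$, $\beta$ and $L_0$.

*Proof*
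There are $O(\varepsilon^{-d/\beta})$ summaries, and each rounded item takes $O(q\ln(q/\varepsilon))$ bits. Proposition 3 then gives (13).

Fix a cube $Q$. By Taylor's formula, $\pi(y|\cdot)$ is within $Ch^\beta$ on $Q$ of a polynomial of degree $r_0$. Least squares reproduces such polynomials, and $\Gamma\succeq\lambda I$. Hence
$$\sup_{x\in Q,\ y}\big|\phi(x)^\top\Gamma^{-1}a(y)-\pi(y|x)\big|\le Ch^\beta\le C\varepsilon .$$

The expected number of observations in $Q$ is at least $2N$. So $Q$ receives fewer than $N$ of them with probability at most $e^{-N/4}\le C\varepsilon^2$. Outside this event,
$$|\widehat\pi_n(y|x)-\pi(y|x)|\le C\big(\varepsilon+|\widehat a(y)-a(y)|+\|\widehat\Gamma-\Gamma\|\big). \tag{14}$$
This bound also covers the case in which $\widehat\Gamma\succeq\frac\lambda2I$ fails, since then $\|\widehat\Gamma-\Gamma\|\ge\lambda/2$.

Extend the stream indefinitely. Its first $N$ observations in $Q$ are independent, with the law of $(X,Y)$ given $X\in Q$. The error of each entry of $\widehat a(y)$ or $\widehat\Gamma$ has three parts.

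- Rounding changes the expectation by at most $(1+L_0)\varepsilon$, by $(A_3)$.
- The summary adds at most $\varepsilon$, uniformly in $y$.
- The sampling error has mean square at most $1/N$ for fixed $y$. Its supremum over $y$ has mean square at most $Cq/N$, by Lemma 1(g).

Inserting these bounds in (14) and integrating proves both statements. □

## 4. Lower bound for arbitrary estimators

### 4.1. Counting large singular values

The function $\rho$ was defined through Schatten norms. We now show that the corresponding number of large singular values does occur.

**Proposition 4**
Let $0<c<\infty$ and $0<r<\rho(c)$. There are $c_1>0$ and an integer $U$ with the following property. For all large $L$, there are $q'\le cL$ and probability measures $\mu,\nu$ on $\{1,\dots,U\}^{q'}$ such that $T_{\mu,\nu}$ has at least $c_1e^{rL}$ singular values not smaller than $e^{-L}$.

*Proof*
For $s\ge0$, let
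$$H(s)=\sup_{q,\mu,\nu}\ \frac1q\ln\#\{j:\sigma_j(T_{\mu,\nu})\ge e^{-qs}\}.$$
This function is non-decreasing, and $0\le H(s)\le2s$ because $\|T_{\mu,\nu}\|_{S_2}\le1$. Given matrices $T_1,T_2$ in dimensions $q_1,q_2$, the product $T_1^{\otimes q_2}\otimes T_2^{\otimes q_1}$ shows that $H$ is midpoint concave. Being monotone, it is concave.

Let $s\mapsto ps+v$ be a supporting line of $H$ at $s_0=1/c$. Then $p\ge0$ and $v\ge H(0)\ge0$, so $p\le H(s_0)/s_0\le2$. For all $q,\mu,\nu$ and $0<t\le1$,
$$\#\{j:\sigma_j(T_{\mu,\nu})\ge t\}\le e^{qv}t^{-p}.$$
If $\max(p,1)<p'\le2$, integration gives $K_q(p')^{p'}\le e^{qv}p'/(p'-p)$. Letting $q\to\infty$, we get $\psi(p')\le v$.

By (5), this forces $p\ge1$. Now let $p'\downarrow p$, or use $\psi(2)=0$ if $p=2$. In either case,
$$\rho(c)\le p+cv=c\,H(1/c).$$

Hence some matrix $T_0$, in some dimension $q_0$, has at least $e^{q_0r/c}$ singular values not smaller than $e^{-q_0/c}$. Replacing coordinates by their ranks, we may assume that its measures are carried by $\{1,\dots,U\}^{q_0}$. The tensor power of $T_0$ of order $\lfloor cL/q_0\rfloor$ has the required property, with $c_1=e^{-q_0r/c}$. □

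### 4.2. A local packing of distribution functions

We need many distribution functions that are separated in a weighted $L_2$ norm. To respect $(A_2)$, they must also be close in the supremum norm.

**Proposition 5**
Let $0\le c<\infty$ and $0<\eta<1$. There is $D\ge2$ such that the following holds for all small $\sigma>0$ and all $q\ge\max(1,c\ln(1/\sigma))$. There are a law $\nu^*$ and distribution functions $F_1,\dots,F_M$ on $[0,1]^q$, all having densities and marginal densities bounded by $D$, such that
$$\log_2M\ge\sigma^{-\rho(c)+\eta},\qquad\|F_i-F_j\|_{L_2(\nu^*)}\ge\sigma,\qquad\|F_i-F_j\|_\infty\le\sigma^{1-\eta}\qquad(i\ne j).$$

*Proof*
*The case $c=0$.* Let $m=\lfloor1/(10\sigma)\rfloor$, and divide $[0,1]$ into $m$ equal intervals. For $\omega\in\{0,1\}^m$, add to the uniform distribution function a tent of height $\omega_l/(2m)$ on the $l$-th interval. The Varshamov–Gilbert lemma [26] gives $2^{m/8}$ such functions at mutual $L_2$ distance at least $1/(10m)$. Their mutual supremum distance is at most $1/(2m)$.

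Use these as the law of the first coordinate, and let that coordinate be uniform under $\nu^*$. Take the other coordinates independent, uniform on $[0,1/2]$ under each $F_i$, and uniform on $[1/2,1]$ under $\nu^*$. Then $D=2$ works.

*The case $c>0$.* Apply Proposition 4 with $r=\rho(c)-\eta/2$ and $e^{-L}=8\sigma$. We obtain $q'\le q$, measures $\mu,\nu$, and a subspace $E\subset L_2(\mu)$ of dimension $m\ge c_1(8\sigma)^{-r}$ such that
$$\|F_{g\mu}\|_{L_2(\nu)}\ge8\sigma\|g\|_{L_2(\mu)}\qquad(g\in E).$$
Here $F_{g\mu}$ is the distribution function of the signed measure $g\mu$.

By a volume argument, the unit ball of $E$ contains $2^m$ points at mutual distance at least $1/2$. The corresponding functions $F_{g\mu}$ are $4\sigma$-separated. Each is the difference of the distribution functions of the two sub-probability measures $g^+\mu$ and $g^-\mu$.

Let $\mathcal N$ be a maximal $\sigma$-separated family, in $L_2(\nu)$, of sub-probability distribution functions on $\{1,\dots,U\}^{q'}$. Assign to each of our points $g$ two members of $\mathcal N$, at distance less than $\sigma$ from $F_{g^+\mu}$ and $F_{g^-\mu}$ respectively. Distinct points receive distinct pairs, so $|\mathcal N|\ge2^{m/2}$. Complete each member of $\mathcal N$ to a probability measure by adding mass at $(U+1,\dots,U+1)$. This changes no value on the support of $\nu$.

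Apply Corollary 1 with accuracy $\sigma^{1-\eta}/2$, and count the possible approximants on $\{1,\dots,U+1\}^{q'}$. This divides $\mathcal N$ into classes of supremum diameter at most $\sigma^{1-\eta}$. By (2) and $q'\le c\ln(1/\sigma)$, the logarithm of the number of classes is at most
$$(\ln(1/\sigma))^{O(1)}\,\sigma^{-\rho(c)+\eta}=o(m).$$
One class therefore has at least $2^{m/4}$ members, and $m/4\ge\sigma^{-\rho(c)+\eta}$ for small $\sigma$.

It remains to obtain densities on $[0,1]^q$. Append $q-q'$ coordinates equal to $1$ to all points, and put $D=2(U+1)$. Spread each atom $z$ of a selected measure uniformly over $\prod_i\big(\frac{2z_i-2}D,\frac{2z_i-1}D\big]$. Spread each atom $y$ of $\nu$ uniformly over $\prod_i\big(\frac{2y_i-1}D,\frac{2y_i}D\big]$, and call the result $\nu^*$.

All marginal densities are at most $D$. On the cube of $y$, each new distribution function equals the old one at $y$, so the $L_2$ distances are preserved. The new functions are averages of values of the old ones, with the same weights for all of them, so supremum distances do not increase. □

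### 4.3. The lower bound

**Theorem 3**
Let $0\le c<\infty$ and $\zeta>0$. For all sufficiently small $\varepsilon$, all $q\ge\max(1,c\ln(1/\varepsilon))$ and all $n$, the following holds. If an estimator depends on the data only through $B$ bits, and its $MWISE$ or its Kolmogorov risk is at most $\varepsilon^2$ throughout $\mathcal P_q$, then
$$B\ge\varepsilon^{-d/\beta-\rho(c)+\zeta}.$$

*Proof*
Choose $\eta\in(0,1)$ with $\eta(1+d/\beta)<\zeta$. Apply Proposition 5 with $\sigma=C_1\varepsilon$, where $C_1\ge1$ will be fixed below, and put $w=1/(2D)$.

Let $X$ be uniform. Divide $[0,1]^d$ into cubes $Q_j$ of side $h=1/\lfloor(C_2\sigma^{1-\eta})^{-1/\beta}\rfloor$. Let $b_j:Q_j\to[0,1]$ be a rescaled copy of a fixed smooth bump. We take it supported inside $Q_j$ and equal to $1$ on the concentric cube $Q_j'$ of side $h/2$. For $\omega\in\{1,\dots,M\}^{h^{-d}}$ and $x\in Q_j$, set
$$\pi_\omega(\cdot|x)=(1-2w)F_{\mathrm{unif}}+wF_{\nu^*}+w\big[F_1+b_j(x)(F_{\omega_j}-F_1)\big],$$
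where $F_{\mathrm{unif}}$ is the uniform distribution function on $[0,1]^q$.

The conditional marginal densities are at most $1+2wD=2$. Since $\|F_i-F_1\|_\infty h^{-\beta}\le1/C_2$, assumption $(A_2)$ holds for $C_2$ large. All these laws therefore belong to $\mathcal P_q$. For them $MWISE\le KR$, so it suffices to bound the $MWISE$.

Draw $\omega$ uniformly and condition on the seed. For $x\in Q_j'$, the function $\pi_\omega(\cdot|x)$ depends only on $\omega_j$. Let $\widehat\omega_j$ index the candidate closest to the estimator in $L_2(Q'_j\times[0,1]^q,\,dx\,d\nu^*)$. If $\widehat\omega_j\ne\omega_j$, the squared error in that space is at least $(h/2)^d(w\sigma/2)^2$. The conditional law of $Y$ dominates $w\nu^*$. Hence the average $MWISE$ is at least
$$2^{-d-2}w^3\sigma^2\,\bar p,\qquad\bar p:=h^d\sum_j\mathbb P[\widehat\omega_j\ne\omega_j].$$

The $\omega_j$ are independent, so their mutual informations with the stored bits sum to at most $B$ bits. Fano's inequality gives
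$$\bar p\ge1-\frac{Bh^d+1}{\log_2M}.$$
If $B\le\frac14h^{-d}\log_2M$ and $\varepsilon$ is small, then $\bar p\ge1/2$. Choosing $C_1^2>2^{d+3}w^{-3}$ makes the risk larger than $\varepsilon^2$, a contradiction. Therefore
$$B>\tfrac14h^{-d}\log_2M\ge C^{-1}\varepsilon^{-(1-\eta)d/\beta-\rho(c)+\eta},$$
which proves the claim for small $\varepsilon$. □

Theorem 3 also applies to a procedure that inspects the whole sample before compressing it.

## 5. Optimal memory

Let $B^*(n,q,\varepsilon)$ be the least number of bits of a recursive estimator whose risk is at most $\varepsilon^2$ throughout $\mathcal P_q$. The risk may be either $MWISE$ or $KR$.

**Theorem 4**
There is $C_*=C_*(d,\beta,L_0)$ with the following property. Let $\varepsilon\to0$, $q/\ln(1/\varepsilon)\to c\in[0,\infty]$ and $\ln q=o(\ln(1/\varepsilon))$. Suppose that $n\ge C_*\varepsilon^{-2-d/\beta}$ for the $MWISE$, or that $n\ge C_*q\,\varepsilon^{-2-d/\beta}$ for the Kolmogorov risk. Then
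$$B^*(n,q,\varepsilon)=\varepsilon^{-d/\beta-\rho(c)+o(1)}.$$

*Proof*
For the upper bound, apply Theorem 2 with a small constant multiple of $\varepsilon$. For the lower bound, apply Theorem 3 with any $c'<c$, or with $c'=0$ if $c=0$. The two exponents agree in the limit because $\rho$ is continuous on $[0,\infty]$. □

Thus reading the data only once costs nothing in the exponent, compared with compressing the complete sample. We now return to the setting of [24].

**Corollary 2**
Let $\beta=2$ and $q=q_n$, and fix a sufficiently large constant $C_{**}=C_{**}(d,L_0)$. Let $B_n$ be the least number of bits of a recursive estimator with $MWISE\le C_{**}n^{-4/(d+4)}$ throughout $\mathcal P_{q_n}$.

1. If $q_n=n^{o(1)}$ and $q_n/\ln n\to\kappa\in[0,\infty]$, then $B_n$ is given by (1).
2. There is $\gamma>0$ with $B_n\le n^{1-\gamma}$ for all large $n$ if and only if $q_n=O(\ln n)$.
3. If $q_n=o\big((\ln n)^3/(\ln\ln n)^5\big)$, then $B_n=O(n/(\ln n)^A)$ for every $A>0$.

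*Proof*
Here $\varepsilon\asymp n^{-2/(d+4)}$ and $\varepsilon^{-2-d/2}\asymp n$. Part 1 is Theorem 4.

In part 2, sufficiency follows from (13) and $\rho(c)<2$. Conversely, suppose that $q_n/\ln n\to\infty$ along a subsequence. Then Theorem 3 applies along it for every finite $c$, and gives $B_n\ge n^{1-o(1)}$.

For part 3, combine (13) with the lower bound in (11), at $c=\max(3,q_n/\ln(1/\varepsilon))$. This gives
$$B_n\le n(\ln n)^{O(1)}\exp\left(-\frac{\ln n}{C(\ln\ln n)^{3/2}}\min\Big\{1,\sqrt{\frac{\ln n}{q_n}}\Big\}\right).$$
Under the hypothesis, the argument of the exponential, divided by $\ln\ln n$, tends to $-\infty$. □

## 6. Application to discrepancy

Let $\operatorname{disc}(m,q)$ be the maximum, over sets $P\subset\mathbb R^q$ of at most $m$ points, of
$$\min_{\chi:P\to\{\pm1\}}\ \sup_y\Big|\sum_{z\in P,\ z\le y}\chi(z)\Big| .$$
Tusnády's problem concerns this quantity for fixed $q$. The next result gives its exponent in the range considered in [9].

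**Corollary 3**
Let $m\to\infty$ and $q/\ln m\to\kappa\in[0,\infty)$, and let $c$ be the unique solution of $c=\kappa\rho(c)$. Then
$$\operatorname{disc}(m,q)=m^{1-1/\rho(c)+o(1)},$$
and the exponent $1-1/\rho(c)$ is smaller than $1/2$. If instead $q/\ln m\to\infty$ and $q=m^{o(1)}$, then $\operatorname{disc}(m,q)=m^{1/2+o(1)}$.

*Proof*
By Theorem 1, $c/\rho(c)$ increases continuously and strictly from $0$ to $\infty$, so $c$ is well defined. By (12) and Lemma 1(c),
$$\operatorname{disc}(m,q)\le Cm^{1-1/p}e^{q\psi(p)/p}\sqrt{q\ln(m+1)} .$$
Choose $p$ with $p+c\psi(p)\le\rho(c)+\eta$. The exponent of $m$ is then at most $1-1/\rho(c)+\eta+o(1)$. When $q/\ln m\to\infty$, take $p=2$.

For the lower bound, let $A$ be the incidence matrix underlying some $T_{\mu,\nu}$. Let $\Delta$ be the largest absolute value of its minors of order $m$. The Cauchy–Binet formula gives
$$\sigma_m(T_{\mu,\nu})^{2m}\le\sum_{|I|=|J|=m}(\det A_{I,J})^2\prod_{y\in I}\nu(y)\prod_{z\in J}\mu(z)\le\frac{\Delta^2}{(m!)^2}.$$
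By Lemma 1(d), $\operatorname{disc}(m,q)\ge m\,\sigma_m(T_{\mu,\nu})/(2e)$.

The case $\kappa=0$ is trivial. Otherwise, take $0<c'<c$, where $c=\infty$ in the last case of the statement. Take $r<\rho(c')$ so close to $\rho(c')$ that $c'/r<\lim q/\ln m$. Proposition 4, with $c_1e^{rL}=m$, gives $\sigma_m\ge(c_1/m)^{1/r}$ in a dimension at most $q$ for large $m$. Since $\operatorname{disc}$ is non-decreasing in $q$, we get $\operatorname{disc}(m,q)\ge C^{-1}m^{1-1/r}$. Let $r\uparrow\rho(c')$ and $c'\uparrow c$. □

**Remark 1**
We do not know which side of (11) is closer to the truth. Proving that the upper bound is of the right order would have a strong consequence.

The complement of a union of $q$ combinatorial rectangles is an orthant incidence matrix in dimension $q$. Suppose that the entries $-1$ of the Sylvester–Hadamard matrix of order $R\ge2$ form a union of $s$ such complements. One of them contains at least $R^2/(4s)$ entries. Hölder's inequality for Schatten norms then gives $1/(4s)\le e^{q\psi(p)/p}R^{1/2-1/p}$ for every $p\in(1,2]$. Hence
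$$\ln(4s)\ge\tfrac14\big(2-\rho(2q/\ln R)\big)\ln R .$$
A bound $2-\rho(c)\ge(\ln c)^{-O(1)}$ would therefore place the inner product function outside the communication class $\Sigma_2^{cc}$. Finding an explicit function outside this class is a problem going back to [3], and to our knowledge it remains open.

## 7. Conclusion

Under $(A_1)$–$(A_3)$, the response dimension does not affect the $MWISE$ rate of a CCDF estimator, but it determines the memory exponent through the single function $\rho$. For $\beta=2$, a recursive estimator can keep the Nadaraya–Watson rate while storing polynomially fewer than $n$ bits exactly when $q=O(\ln n)$.

Our results are asymptotic, the estimator (3) uses the value of $\beta$, and its halving step is not claimed to run in polynomial time. It would be useful to obtain the same memory with polynomial-time updates. Finding a closed form for $\rho$ and closing the gap in (11) also remain open.
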